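# Computable Universal Priors and a Hereditarily Weakly Infinite-Dimensional Compactum without Property C

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diagonal argument shows that no estimable semimeasure dominates all computable measures. The argument can fail for machines whose oracle is a sequence of real numbers. We determine which families of such oracles escape it. Say that a family supports universal priors if every countable class of measures on binary sequences becomes estimable from some oracle in the family whose estimable measures have a dominant element. We prove that this holds exactly when the family has a strongly infinite-dimensional subspace. The criterion is unchanged if we only ask for an estimable predictor that converges with probability 1. For every computable, nondecreasing, unbounded $r$, we then construct a compact family that supports dominance up to a factor $r(n)$ on strings of length $n$, although none of its oracles admits a universal prior or a universally convergent predictor. This family is a compact metric space all of whose subspaces are weakly infinite-dimensional, but which lacks property C and hence is not countable-dimensional. It gives a negative answer to the hereditary form of Alexandroff's problem in dimension theory.

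**Keywords.** Sequence prediction; universal priors; dominance; posterior convergence; continuous degrees; weakly infinite-dimensional spaces; property C; Borsuk–Ulam theorem.

## 1 Introduction

A Bayes mixture over a countable class of measures dominates every member of the class, and therefore learns to predict it. One would like the mixture to be as easy to compute as the hypotheses themselves. Hutter [Hut03] classified when this is possible for seven classes of (semi)measures. One of his two negative results is that no estimable semimeasure dominates all computable measures. The reason is that an environment can run the predictor and choose a symbol to which it gives low probability.

This diagonalization works relative to any set of natural numbers. It need not work relative to a sequence of real numbers, known only through approximations. The environment must then make a definite choice which does not depend on the approximations it happened to see. Levin's neutral measures [Lev76, DM13] and reflective oracles [FTC15, LTF16] exploit this: relative to them, the estimable measures have a dominant element. Both come from fixed point arguments. So there is a boundary between diagonal arguments and fixed point arguments, and the aim of this work is to locate it.

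**Results.** Oracles are points of the Hilbert cube. Theorem 7 shows that for any set $X$ of oracles the following are equivalent:

- Every countable class of measures is estimable from some oracle in $X$ that admits a universal prior.
- The same holds with a universally convergent predictor in place of the prior.
- $X$ has a strongly infinite-dimensional subspace.

Our main result, Theorem 9, shows that diagonalization can fail without a universal prior coming into existence. Let $r$ be computable, nondecreasing and unbounded. We construct a compact set $Z$ of oracles. Every countable class is estimable from some oracle in $Z$ for which an estimable measure dominates all enumerable semimeasures up to the factor $r(n)$. Yet for every oracle in $Z$, every estimable predictor fails to converge on some estimable measure.

It follows (Corollary 10) that there is a compact metric space which is hereditarily weakly infinite-dimensional, but neither has property C nor is countable-dimensional.

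**Earlier work on dimension.** For separable metric spaces,
$$\text{countable-dimensional}\ \Rightarrow\ \text{property C}\ \Rightarrow\ \text{weakly infinite-dimensional}\tag{1}$$
[AG78, Eng95]. Alexandroff asked whether the two outer classes agree for compacta. Pol [Pol81] showed that they do not. His compactum has property C, and it fails to be countable-dimensional because it contains a strongly infinite-dimensional subspace.

This leaves the hereditary form of the problem: must a compactum with no such subspace be countable-dimensional? To our knowledge this has remained open. Whether the second implication in (1) reverses for compacta is another old question. Borst announced a counterexample in a preprint [Bor] that we have not been able to consult, so we claim no priority for that non-hereditary statement. The space $Z$ answers both questions at once.

**Earlier work on oracles.** Computation from real sequences is Miller's theory of continuous degrees [Mil04]. Day and Miller [DM13] showed that neutral measures have no Turing degree. Kihara and Pauly [KP14] characterized the countable-dimensional Polish spaces as those whose points all have Turing degrees relative to a fixed oracle. Their theorem is the model for our Theorem 7. Universal priors for reflective oracles are studied in [LTF16, WHLT25, Kus26].

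We borrow several ideas. Lemma 4(ii) is essentially Miller's. Reading a parameter off a coordinate is also familiar from [RSW79]. The case distinction in Lemma 6 is inspired by Jockusch [Joc72]. The cohomology computation in Lemma 12 is of the kind used for Borsuk–Ulam theorems on products of spheres [FH88, Ram96].

**Contents.** Section 2 introduces the concepts of computability and dimension. Section 3 derives a consequence of posterior convergence. Section 4 proves the criterion for the existence of universal priors. Section 5 states the main theorem and constructs $Z$. Section 6 proves a fixed point theorem for $Z$ and completes the proof. Section 7 concludes.

**Notation.** Strings $x,z$ are binary, $\ell(x)$ is the length of $x$, and $\omega_{<t}=\omega_1\dots\omega_{t-1}$ for an infinite sequence $\omega$. Finite objects are identified with elements of $\mathbb N=\{1,2,\dots\}$. We write $a^+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{1,a^+\}$. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. All spaces are separable and metrizable.

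## 2 Computability and Dimension Concepts

**Definition 1 (Computation from an oracle).** An *oracle* is a point $O$ of the Hilbert cube $\mathcal Q=[-1,1]^{\mathbb N}$. A *name* of $O$ is a function $q:\mathbb N^2\to\mathbb Q$ with $|q(i,j)-O(i)|<2^{-j}$. Let $f:\mathbb N\to\mathbb R$.

- $f$ is *$O$-estimable* if one oracle Turing machine, given any name of $O$ and any input $(n,j)$, outputs a rational within $2^{-j}$ of $f(n)$.
- $f$ is *$O$-enumerable* if one machine, given any name of $O$ and any input $n$, lists rationals with supremum $f(n)$.
- $O$ *computes* $A\subseteq\mathbb N$ if the indicator function of $A$ is $O$-estimable.

For $O=0$ these are the usual notions. Let $D_e$ be the set of oracles from which machine $e$ estimates some function, and call that function $\Phi_e^O$. A finite computation reads finitely many values of a name, and these values extend to a name of every sufficiently close oracle. Hence $O\mapsto\Phi_e^O(n)$ is continuous on $D_e$. For the same reason, a value enumerated by a fixed machine is lower semicontinuous in $O$, on the set of oracles from which the machine enumerates a function.

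**Definition 2 (Priors and predictors).** A *semimeasure* is a function $\rho\ge0$ on strings with $\rho(\epsilon)\le1$ and $\rho(x)\ge\rho(x0)+\rho(x1)$. It is a *measure* if both are equalities. Let $\mathcal M^O$ be the class of $O$-estimable measures.

- A *universal prior for $O$* is an $O$-estimable semimeasure $\xi$ such that for each $\mu\in\mathcal M^O$ there is a $w>0$ with $\xi\ge w\mu$.
- A *predictor* is a function $\pi$ from strings to $[0,1]$. It *converges to $\mu$* on $\omega$ if $\pi(\omega_{<t})-\mu(1|\omega_{<t})\to0$, where $\mu(a|x)=\mu(xa)/\mu(x)$.
- A *universal predictor for $O$* is an $O$-estimable predictor that converges to every $\mu\in\mathcal M^O$ with $\mu$-probability 1.

If a semimeasure $\xi$ satisfies $\xi\ge w\mu$ for a measure $\mu$, then
$$\sum_{t=1}^\infty\mathbf E_\mu\sum_{a\in\{0,1\}}\Big(\sqrt{\xi(a|\omega_{<t})}-\sqrt{\mu(a|\omega_{<t})}\Big)^2\le\ln w^{-1}\tag{2}$$
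([Hut03, Thm. 10], [HM07, Lem. 4]). A universal prior is positive, since it dominates the uniform measure. So its conditionals are $O$-estimable, and by (2) they form a universal predictor.

**Definition 3 (Kinds of infinite dimension).** Let $Y$ be a space.

- $Y$ is *zero-dimensional* if it has a base of clopen sets. It is *countable-dimensional* if it is a countable union of zero-dimensional subspaces.
- $Y$ has *property C* if for every sequence of open covers $\mathcal U_k$ there are families $\mathcal V_k$ of pairwise disjoint open sets such that each member of $\mathcal V_k$ lies in a member of $\mathcal U_k$, and $\bigcup_k\mathcal V_k$ covers $Y$.
- An infinite sequence of pairs $(K_n^-,K_n^+)$ of disjoint closed sets is *essential* if $\bigcup_n(U_n^-\cup U_n^+)\ne Y$ whenever $U_n^-\supseteq K_n^-$ and $U_n^+\supseteq K_n^+$ are disjoint open sets for each $n$.
- $Y$ is *strongly infinite-dimensional* if it has an essential sequence, and *weakly infinite-dimensional* otherwise. It is *hereditarily* weakly infinite-dimensional if all its subspaces are weakly infinite-dimensional.

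We use the elementary fact that disjoint closed sets in a zero-dimensional space are separated by a clopen set [Eng95].

**Lemma 4 (Coding).**

*(i) Let $Y\subseteq\mathcal Q$ and let $f_n:Y\to\mathbb R$ be continuous for $n\in\mathbb N$. There is a set $A\subseteq\mathbb N$ such that $n\mapsto f_n(O)$ is $O$-estimable for every $O\in Y$ that computes $A$.*

*(ii) Let $A\subseteq\mathbb N$ and $\gamma_A=\sum_{n\in A}2\cdot3^{-n}$. The set $N_A=\{O:O(i)-\gamma_A\notin\mathbb Q\text{ for all }i\}$ is zero-dimensional, and every oracle outside it computes $A$.*

**Proof.** (i) Let $A$ consist of all $(n,j,W,q)$ such that $W$ is a basic open box with rational endpoints, $q$ is rational, and $|f_n-q|<2^{-j}$ on $W\cap Y$. If $O\in W$, any name of $O$ confirms this in finite time. On input $(n,j)$, search for such a tuple with $O\in W$ and output $q$.

(ii) $N_A$ is a product of zero-dimensional subsets of $[-1,1]$. If $O(i)-\gamma_A$ is rational, then $\gamma_A$ is $O$-estimable. The ternary digits of a point of the Cantor set can be computed from approximations to it. ∎

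Applying (i) to constant functions, we get for every countable class $\mathcal M$ of measures a set $A_{\mathcal M}$ such that $\mathcal M\subseteq\mathcal M^O$ whenever $O$ computes $A_{\mathcal M}$.

## 3 Posterior Convergence

In this section we show that a convergent predictor can be used to compare real numbers.

**Definition 5 (Signs).** A *sign* of $f:\mathbb N\to\mathbb R$ is a function $s:\mathbb N\to[-1,1]$ with $s(n)=1$ if $f(n)>0$ and $s(n)=-1$ if $f(n)<0$. Nothing is required where $f(n)=0$.

**Lemma 6 (Convergence yields signs).** *Suppose an $O$-estimable predictor $\pi$ converges to every $\mu\in\mathcal M^O$ with positive $\mu$-probability. Then every $O$-estimable $f$ has an $O$-estimable sign.*

The idea is to ask the predictor for the signs one by one. If it keeps answering wrongly, an environment can contradict it. The environment cannot always decide sharply whether to do so, and we use public random thresholds to make such borderline cases rare.

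**Proof.** Divide time into rounds. Round $n$ consists of $n$ *threshold bits*, read as a number $\theta_n\in\{0,\dots,2^n-1\}$, followed by one *answer bit*. Let $p_n$ be the value of $\pi$ just before the answer bit. Put
$$g_n=f(n)^+(\tfrac23-p_n)^++(-f(n))^+(p_n-\tfrac13)^+\ \le\ |f(n)|.$$
Call round $n$ *wrong* if $g_n>0$.

The *baseline rule* draws threshold bits uniformly and makes the answer bit 1 with probability $\operatorname{clip}(3p_n-1)$. Let $\nu_z$ be the measure that starts with the string $z$ and then follows this rule. Then $\nu=\sum_z2^{-2\ell(z)-1}\nu_z$ belongs to $\mathcal M^O$.

*Case 1: with positive $\nu$-probability only finitely many rounds are wrong.* For some $N$, the event $F$ that no round $n\ge N$ is wrong has positive probability. By Lévy's zero-one law there is a string $z$ with $\nu(F|z)>0.9$. The function $m(n)=\mathbf E_\nu[p_n|z]$ is $O$-estimable. For $n\ge N$ we have $m(n)\ge0.6$ if $f(n)>0$, and $m(n)\le0.4$ if $f(n)<0$. After correcting finitely many values, $2\operatorname{clip}(5m(n)-2)-1$ is a sign of $f$.

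*Case 2: with $\nu$-probability 1 infinitely many rounds are wrong.* We derive a contradiction. First we find an $O$-estimable function $a\ge0$ such that
$$\nu\big[a(n)g_n>1\text{ for infinitely many }n\big]=1.\tag{3}$$
For $j\ge k$ define
$$\beta(k,j)=\mathbf E_\nu\Big[\max_{k\le n\le j}\operatorname{clip}(jg_n-1)\Big],\qquad T(k)=k+\sum_{j\ge k}\operatorname{clip}\big(k(1-\beta(k,j))-1\big).$$
The function $\beta$ is $O$-estimable and increases to 1 as $j\to\infty$. We can search for a $j$ with $\beta(k,j)>1-1/k$, and from there on all terms of the sum vanish. So $T$ is $O$-estimable.

Let $j_k$ be the least $j\ge k$ with $\beta(k,j)>1-2/k$. All terms before $j_k$ equal 1, so $T(k)\ge j_k$. Put $a(n)=\max_{k\le n}T(k)$. With probability greater than $1-2/k$ there is an $n\ge k$ with $a(n)g_n\ge j_kg_n>1$. Letting $k\to\infty$ gives (3).

Now let
$$\kappa_n^\pm=\operatorname{clip}\big(\pm2^na(n)f(n)-\theta_n\big),\qquad\kappa_n=\kappa_n^++\kappa_n^-.$$
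At most one of $\kappa_n^+,\kappa_n^-$ is nonzero. Let $\mu\in\mathcal M^O$ draw threshold bits uniformly and make the answer bit 1 with probability
$$(1-\kappa_n)\operatorname{clip}(3p_n-1)+\kappa_n^+.$$
Call round $n$ *quiet* if $\kappa_n=0$, or if $\kappa_n=1$ and the round is not wrong. In a quiet round, $\mu$ agrees with the baseline rule.

At most one value of $\theta_n$ gives $0<\kappa_n<1$. By the Borel–Cantelli lemma, this happens $\mu$-almost surely only finitely often. If $\kappa_n=1$ and the round is wrong, the prediction error at the answer bit exceeds $1/3$. Since $\pi$ converges to $\mu$ with positive probability, all but finitely many rounds are quiet with positive probability.

Hence there are $N$ and a history $z$ of the first $N-1$ rounds with $\mu(z)>0$ and $\mu(F|z)>0$, where $F$ is now the event that all rounds $n\ge N$ are quiet. Along such sequences, $\mu(\cdot|z)$ and $\nu_z$ have the same conditionals. Thus $\nu_z(F)=\mu(F|z)>0$, and so $\nu(F)>0$. But a round with $a(n)g_n>1$ is wrong and has $\kappa_n=1$, so it is not quiet. This contradicts (3). ∎

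## 4 Existence of Universal Priors

**Theorem 7 (Dimension criterion).** *For every $X\subseteq\mathcal Q$ the following are equivalent.*

*(i) $X$ has a strongly infinite-dimensional subspace.*

*(ii) For every countable class $\mathcal M$ of measures there is an $O\in X$ with $\mathcal M\subseteq\mathcal M^O$ that has a universal prior.*

*(iii) For every countable class $\mathcal M$ of measures there is an $O\in X$ with $\mathcal M\subseteq\mathcal M^O$ that has a universal predictor.*

*The prior in (ii) can be taken to be a measure.*

The obstacle to mixing all estimable measures is that some programs define them only partially. An essential sequence lets us complete all partial definitions at once.

**Lemma 8 (Completion).** *Let $Y\subseteq\mathcal Q$ be strongly infinite-dimensional and let $A\subseteq\mathbb N$. For $n\in\mathbb N$ let $h_n:E_n\to[0,1]$ be continuous, where the sets $E_n\subseteq Y$ are arbitrary. Then there are an $O\in Y$ that computes $A$ and an $O$-estimable $h:\mathbb N\to[0,1]$ with $h(n)=h_n(O)$ whenever $O\in E_n$.*

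**Proof.** Let $(K_n^-,K_n^+)_{n\ge0}$ be essential in $Y$. These sets are necessarily nonempty. Choose continuous $f_n:Y\to[-1,2]$ with $f_n=-1$ on $K_n^-$ and $f_n=2$ on $K_n^+$. Let $A'$ encode both $A$ and the set given by Lemma 4(i) for the $f_n$.

The set $E_0=Y\cap N_{A'}$ is zero-dimensional. So there is a continuous $h_0:E_0\to\{0,1\}$ which is 1 where $f_0=0$ and 0 where $f_0=1$. In particular $h_0\ne f_0$ everywhere on $E_0$.

For $n\ge0$ put
$$S_n^-=K_n^-\cup\{O\in E_n:f_n(O)<h_n(O)\},\qquad S_n^+=K_n^+\cup\{O\in E_n:f_n(O)>h_n(O)\}.$$
Neither set meets the closure of the other in $Y$. Indeed, $f_n\ge0$ on the closure of $S_n^+$, so this closure misses $K_n^-$. A point of $E_n$ with $f_n<h_n$ has a neighborhood missing $K_n^+$, because $f_n<1$ at that point. By continuity on $E_n$, it also has a neighborhood missing the rest of $S_n^+$. The other direction is symmetric.

Let $U_n^-$ be the set of points of $Y$ strictly closer to $S_n^-$ than to $S_n^+$, and define $U_n^+$ the other way round. These are disjoint open sets with $U_n^\pm\supseteq S_n^\pm$. Since the sequence is essential, some $O\in Y$ lies in none of them. Thus $f_n(O)=h_n(O)$ whenever $O\in E_n$. For $n=0$ this forces $O\notin E_0$, so $O$ computes $A'$. Take $h(n)=\operatorname{clip}(f_n(O))$. ∎

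**Proof of Theorem 7.** (i)⇒(ii). Let $Y\subseteq X$ be strongly infinite-dimensional. Let $E_{e,x}$ be the set of $O\in Y\cap D_e$ for which $\Phi_e^O$ is a measure with $\Phi_e^O(x)>0$. On this set let $h_{e,x}(O)=\Phi_e^O(x1)/\Phi_e^O(x)$.

Lemma 8 with $A=A_{\mathcal M}$ gives $O$ and $h$. Let $\nu_e$ be the measure generated by the conditionals $\nu_e(1|x)=h(e,x)$. If $\Phi_e^O$ is a measure, then $\nu_e=\Phi_e^O$ by induction on the length. Hence the measure $\xi=\sum_e2^{-e}\nu_e$ is a universal prior for $O$.

(ii)⇒(iii) follows from (2).

(iii)⇒(i). Suppose that all subspaces of $X$ are weakly infinite-dimensional. In $X_e=X\cap D_e$ consider the pairs of disjoint closed sets
$$K_{e,n}^\pm=\{O\in X_e:\Phi_e^O(e,n)=\pm1\}.$$
There are pairs of disjoint relatively open sets $U_{e,n}^\pm\supseteq K_{e,n}^\pm$ which, as $n$ varies, cover $X_e$. Choose continuous functions $f_{e,n}^\pm\ge0$ on $\mathcal Q$ whose sets of positivity meet $X_e$ exactly in $U_{e,n}^\pm$. Put $f_{e,n}=f_{e,n}^--f_{e,n}^+$, and let $A$ be given by Lemma 4(i) for these functions.

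Apply (iii) to the point mass on the characteristic sequence of $A$. We get an $O\in X$ that computes $A$ and has a universal predictor. By Lemma 6, the function $(e,n)\mapsto f_{e,n}(O)$ has an $O$-estimable sign. Let $e$ be a machine that estimates it. Then $O\in X_e$, so $O\in U_{e,n}^-\cup U_{e,n}^+$ for some $n$.

If $O\in U_{e,n}^-$, then $f_{e,n}(O)>0$, hence $\Phi_e^O(e,n)=1$, hence $O\in U_{e,n}^+$. This contradicts disjointness. The other case is symmetric. ∎

## 5 Almost Universal Priors

Relative to a set of natural numbers, the failure of dominance is exponential. For each estimable semimeasure $\xi$ one can compute, bit by bit, a sequence whose prefix of length $n$ has $\xi$-probability at most $(2/3)^n$. One might expect that a family of oracles rich enough to defeat this argument supports true universal priors. This is false, even if the argument is defeated almost completely.

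**Theorem 9 (Almost universal priors without universal predictors).** *Let $r:\{0,1,2,\dots\}\to\mathbb N$ be computable, nondecreasing and unbounded. There is a compact set $Z\subseteq\mathcal Q$ with the following properties.*

*(i) For every countable class $\mathcal M$ of measures there are an $O\in Z$ with $\mathcal M\subseteq\mathcal M^O$ and a $\xi\in\mathcal M^O$ such that for every $O$-enumerable semimeasure $\rho$ there is a $w_\rho>0$ with*
$$\xi(x)\ \ge\ \frac{w_\rho\,\rho(x)}{r(\ell(x))}\qquad\text{for all }x.$$

*(ii) For every $O\in Z$ and every $O$-estimable predictor $\pi$ there is a $\mu\in\mathcal M^O$ such that $\pi$ converges to $\mu$ with $\mu$-probability 0. In particular, no oracle in $Z$ has a universal prior.*

*(iii) $Z$ is hereditarily weakly infinite-dimensional.*

*(iv) $Z$ does not have property C.*

Together with (1), parts (iii) and (iv) give a statement in which computability no longer appears.

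**Corollary 10 (Hereditary Alexandroff problem).** *There is a compact metric space all of whose subspaces are weakly infinite-dimensional, but which does not have property C and is not countable-dimensional.*

The prior in (i) predicts very well. The chain rule for relative entropy and Pinsker's inequality give, as in [Sol78],
$$\sum_{t=1}^n\mathbf E_\mu\big(\xi(1|\omega_{<t})-\mu(1|\omega_{<t})\big)^2\le\tfrac12\ln\frac{r(n)}{w_\mu}\qquad\text{for all }\mu\in\mathcal M^O.$$
So its total error can be made to grow as slowly as any computable, nondecreasing, unbounded rate. By (ii), no estimable predictor can make its errors tend to zero for all $\mu\in\mathcal M^O$.

**Idea of the construction.** An oracle consists of blocks $(y_k,v_k)$. The $y_k$ are probability vectors, from which the prior is assembled. The vector $v_k$ defeats machine $k$. It is too short for that machine to tell it from $-v_k$, so the machine cannot estimate its signs. The prior has to cover both orientations of $v_k$, which costs a factor 2. A Borsuk–Ulam argument ensures that $y_k$ pays this price only for the first $k-1$ machines.

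**The ambient space.** Choose a computable sequence $1\le n_1<n_2<\dots$ with $r(n_k)\ge4^k$. Let $\Delta_k$ be the simplex of probability vectors on $\{0,1\}^{n_k}$. Put
$$d_k=2^{n_k}+1,\qquad m_k=2^{k-1}(d_1+\dots+d_k).\tag{4}$$
Let $B_k$ be the closed unit ball of $\mathbb R^{m_k+1}$, with boundary sphere $S^{m_k}$. By listing coordinates, we regard
$$\Omega=\prod_{k}(\Delta_k\times B_k)$$
as a compact subset of $\mathcal Q$. We write its points as $O=(y_k,v_k)_k$ and use the metric
$$d(O,O')=\sum_k2^{-k}\big(|y_k-y'_k|+|v_k-v'_k|\big).$$

**The resolution of machine $k$.** For $O\in\Omega\cap D_k$, let $s_k(O)\in[-1,1]^{m_k+1}$ consist of the values of $\Phi_k^O$ at the positions occupied by $v_k$, truncated to $[-1,1]$. The map $s_k$ is continuous.

Cover $[-1,1]^{m_k+1}$ by finitely many open balls of radius $1/2$, with centers $c_{k,i}$. Choose open sets $W_{k,i}\subseteq\Omega$ such that, for $O\in\Omega\cap D_k$,
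$$O\in W_{k,i}\iff|s_k(O)-c_{k,i}|<\tfrac12.\tag{5}$$
On all of $\Omega$ define
$$\delta_{k,i}(O)=\min\{1,d(O,\Omega\setminus W_{k,i})\},\qquad\delta_k=\max_i\delta_{k,i},\qquad P_k=\sum_i\big(\delta_{k,i}-\tfrac12\delta_k\big)^+c_{k,i},$$
where the distance to the empty set is infinite. The functions $\delta_{k,i}$ and $\delta_k$ are 1-Lipschitz, $P_k$ is continuous, and $\delta_k>0$ on $\Omega\cap D_k$.

**The parameters.** Let $\Pi=\prod_k(\Delta_k\times S^{m_k})$, with points $(y,u)=(y_k,u_k)_k$. For $(y,u)\in\Pi$ there is exactly one $O=(y,v)\in\Omega$ with
$$v_k=\tfrac1{10}\,\delta_k(O)\,u_k\qquad\text{for all }k,\tag{6}$$
because the right-hand side is a contraction in $v$ with factor $1/10$. Call this point $O(y,u)$. The map $(y,u)\mapsto O(y,u)$ has a closed graph and a compact target, so it is continuous.

Let $\sigma_k$ replace $u_k$ by $-u_k$. For $O=O(y,u)$ and $O'=O(y,\sigma_ku)$ we claim that
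$$d(O,O')\le\tfrac19\delta_k(O).\tag{7}$$
Write $d=d(O,O')$. By (6), $|v_j-v_j'|\le d/10$ for $j\ne k$, and $|v_k-v'_k|\le(2\delta_k(O)+d)/10$. Summing with the weights $2^{-j}$ gives $d\le(d+\delta_k(O))/10$, which is (7).

**The set $Z$.** Define the continuous functions $b_k(y,u)=\langle P_k(O(y,u)),u_k\rangle$, and put
$$Z=\big\{O(y,u):(y,u)\in\Pi\text{ and }b_k(y,u)=b_k(y,\sigma_ku)\text{ for all }k\big\}.$$
This is a continuous image of a compact set, so it is compact.

**Lemma 11 (No signs).** *For no $O\in Z$ does the function $i\mapsto O(i)$ have an $O$-estimable sign.*

**Proof.** Write $O=O(y,u)$ as in the definition of $Z$, and suppose that machine $k$ estimates such a sign. Then $O\in D_k$, so $\delta:=\delta_k(O)>0$. By (6), $v_k$ is a positive multiple of the unit vector $u_k$. Hence $\langle s_k(O),u_k\rangle$ is the sum of the absolute values of the coordinates of $u_k$, and
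$$\langle s_k(O),u_k\rangle\ge1.\tag{8}$$

Let $O'=O(y,\sigma_ku)$. The equation $b_k(y,u)=b_k(y,\sigma_ku)$ says that
$$\langle P_k(O)+P_k(O'),u_k\rangle=0.\tag{9}$$
By definition, $P_k(O)+P_k(O')=\sum_i\lambda_ic_{k,i}$ with coefficients $\lambda_i\ge0$. They are not all zero, since $\delta>0$.

Suppose $\lambda_i>0$. Then $\delta_{k,i}(O)>\delta/2$ or $\delta_{k,i}(O')>\delta_k(O')/2$. In the second case, (7) and the Lipschitz property give
$$\delta_{k,i}(O)>\tfrac12\delta-\tfrac32d(O,O')\ge\tfrac13\delta.$$
In both cases $O\in W_{k,i}$. By (5) and (8), $\langle c_{k,i},u_k\rangle>1/2$. So the left-hand side of (9) is positive, a contradiction. ∎

## 6 A Fixed Point Theorem for Mixtures

It remains to show that $Z$ is large. The following lemma combines the theorems of Brouwer and Borsuk–Ulam.

**Lemma 12 (Fixed points with hidden orientations).** *Let $L\in\mathbb N$, let $d_k$ and $m_k$ be as in (4), and let $G=\{\pm1\}^L$ act on $T=\prod_{k\le L}S^{m_k}$ by $gu=(g_ku_k)_k$. Let $C\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $\Gamma:C\times T\to C$ and $H_k:C\times T\to\mathbb R^{d_k}$, $k\le L$, be continuous, with $\Gamma(y,gu)=\Gamma(y,u)$ for all $g\in G$. Then there is a point $(y,u)$ such that $\Gamma(y,u)=y$ and, for each $k$, the function $g\mapsto H_k(y,gu)$ depends only on $g_1,\dots,g_{k-1}$.*

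**Proof.** Let $B\subseteq\mathbb R^n$ be a closed ball about the origin that contains $C$ in its interior. Extend $\Gamma$ and the $H_k$ to $B\times T$ by composing with a retraction of $B$ onto $C$. A solution of $\Gamma(y,u)=y$ still has $y\in C$.

*The equations.* For nonempty $S\subseteq\{1,\dots,L\}$ put $\chi_S(g)=\prod_{i\in S}g_i$ and
$$\hat H_{j,S}(y,u)=\sum_{g\in G}\chi_S(g)H_j(y,gu).$$
By Fourier expansion on $G$, the required independence holds if
$$\hat H_{j,S}(y,u)=0\qquad\text{whenever }j\le\max S.\tag{10}$$
There are $2^{k-1}$ sets $S$ with maximum $k$. They contribute $2^{k-1}(d_1+\dots+d_k)=m_k$ scalar equations.

*The obstruction.* We use cohomology with coefficients in $\mathbb F_2$ and standard properties of Stiefel–Whitney classes [MS74]. The quotient $R=T/G$ is a product of real projective spaces, and
$$H^*(R)=\mathbb F_2[\alpha_1,\dots,\alpha_L]/(\alpha_1^{m_1+1},\dots,\alpha_L^{m_L+1}).$$
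We have $\hat H_{j,S}(y,gu)=\chi_S(g)\hat H_{j,S}(y,u)$. So for fixed $y$, each component of $\hat H_{j,S}$ is a section of the line bundle over $R$ with first Stiefel–Whitney class $\sum_{i\in S}\alpha_i$.

Together, the left-hand sides of (10) form a section $\psi$ of a vector bundle over $B\times R$, pulled back from $R$. By the Whitney product formula, its top Stiefel–Whitney class is
$$w=\prod_{k=1}^L\ \prod_{S:\,\max S=k}\Big(\sum_{i\in S}\alpha_i\Big)^{d_1+\dots+d_k}.$$
The $k$-th factor equals $\alpha_k^{m_k}$ plus terms divisible by some $\alpha_i$ with $i<k$. By induction on $k$, the product of the earlier factors annihilates those terms. Therefore $w=\alpha_1^{m_1}\cdots\alpha_L^{m_L}\ne0$.

Let $\tau\in H^n(B\times R,\partial B\times R)$ be the pullback of the generator of $H^n(B,\partial B)$. By the Künneth formula, $\tau\smile w\ne0$.

*The solution.* Since $\Gamma$ is invariant, it is defined on $B\times R$. Suppose that there is no solution. Then the open sets $U=\{\Gamma\ne y\}$ and $V=\{\psi\ne0\}$ cover $B\times R$, and $U\supseteq\partial B\times R$.

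The maps $y-\lambda\Gamma$, $0\le\lambda\le1$, do not vanish on $\partial B\times R$. Hence $\tau$ is the pullback of the generator of $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$ under $y-\Gamma$, and so it lifts to $H^n(B\times R,U)$. Over $V$ the bundle has a nowhere vanishing section, so $w$ vanishes on $V$ and lifts to $H^*(B\times R,V)$. Thus $\tau\smile w$ lifts to $H^*(B\times R,U\cup V)=0$, a contradiction. ∎

In the next lemma, think of $F_k(O)$ as an environment which is allowed to inspect the whole oracle, including the prior $y_k$.

**Lemma 13 (Self-referential mixtures).** *For all continuous maps $F_k:\Omega\to\Delta_k$, $k\in\mathbb N$, there is an $O=(y,v)\in Z$ with*
$$y_k\ \ge\ 2^{1-k}F_k(O)\qquad\text{coordinatewise, for all }k.$$

**Proof.** We need a point $(y,u)\in\Pi$ that satisfies, for all $k$, the closed conditions
$$b_k(y,u)=b_k(y,\sigma_ku),\qquad y_k\ge2^{1-k}F_k(O(y,u)).\tag{11}$$
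By compactness it suffices to satisfy them for $k\le L$, with $L$ arbitrary.

Fix the parameters $(y_k,u_k)$ for $k>L$ in any way. Apply Lemma 12 with $C=\prod_{k\le L}\Delta_k$ and
$$\Gamma(y,u)=\Big(2^{-L}\sum_{g\in G}F_k(O(y,gu))\Big)_{k\le L},\qquad H_k(y,u)=\big(F_k(O(y,u)),\,b_k(y,u)\big).$$
At the resulting point, $b_k(y,gu)$ does not depend on $g_k$. This is the first condition in (11).

Moreover, $F_k(O(y,gu))=F_k(O(y,u))$ whenever $g_1=\dots=g_{k-1}=1$. These $g$ make up a fraction $2^{1-k}$ of $G$, and the other terms in $\Gamma$ are nonnegative. Since $y=\Gamma(y,u)$, the second condition follows. ∎

**Proof of Theorem 9.** (ii) The function $i\mapsto O(i)$ is $O$-estimable. Now combine Lemmas 6 and 11. The statement about priors follows from (2).

(iii) This follows from (ii) and Theorem 7. There is also a direct argument without probability. Suppose that $Y\subseteq Z$ is strongly infinite-dimensional. Apply Lemma 8 with $E_i=\{O\in Y:O(i)\ne0\}$, where $h_i$ is the indicator of $O(i)>0$. We get an $O\in Z$ for which $2h-1$ is an $O$-estimable sign of $i\mapsto O(i)$. This contradicts Lemma 11.

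(iv) Every $y_k\in\Delta_k$ has a coordinate of size at most $2^{-n_k}<2^{1-k}$. Hence for each $k$ the sets
$$U_{k,x}=\{O\in Z:y_k(x)<2^{1-k}\},\qquad x\in\{0,1\}^{n_k},$$
form an open cover of $Z$.

Suppose that property C provides families $\mathcal V_k$ for these covers. By compactness we may keep only finitely many sets $V$ in total, and shrink them to compact sets $K_V\subseteq V$ that still cover $Z$. For $V\in\mathcal V_k$ choose $x_V$ with $V\subseteq U_{k,x_V}$.

For fixed $k$, the sets $K_V$ with $V\in\mathcal V_k$ are disjoint. By Tietze's theorem and a retraction onto the simplex, there is a continuous $F_k:\Omega\to\Delta_k$ which on each of them equals the point mass at $x_V$. Let $O$ be given by Lemma 13. It lies in $K_V$ for some $k$ and some $V\in\mathcal V_k$. Then $y_k(x_V)\ge2^{1-k}$, which contradicts $O\in U_{k,x_V}$.

(i) Let $Y_e$ be the set of $O\in\Omega$ from which machine $e$ enumerates a semimeasure $\rho_e^O$. We first approximate $\rho_e^O$ by measures that depend continuously on $O$. Note that every semimeasure is bounded above by a measure, obtained by passing the missing mass down the tree.

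For $j\in\mathbb N$, take a finite open cover of $\Omega$ by sets of diameter less than $1/j$, with a subordinate partition of unity. For each member of the cover that meets $Y_e$, choose a point $O'$ in the intersection and a measure above $\rho_e^{O'}$. For the other members choose any measure. Averaging with the partition of unity gives measures $\mu_{e,j}^O$ that depend continuously on $O\in\Omega$. By lower semicontinuity on $Y_e$,
$$\liminf_j\mu_{e,j}^{O_j}(x)\ge\rho_e^O(x)\qquad\text{whenever }O_j\to O\in Y_e.\tag{12}$$
The same holds along subsequences.

For $k\ge2$, let $F_{k,j}(O)$ be the distribution of the first $n_k$ bits under $\sum_e2^{-e}\mu_{e,j}^O$. Let $F_{1,j}$ be the constant $(\gamma_A,1-\gamma_A,0,\dots,0)$, where $A=A_{\mathcal M}$. For each $j$, Lemma 13 gives a point $O_j\in Z$. Let $O=(y,v)\in Z$ be the limit of a subsequence.

For $k=1$ the inequality of Lemma 13 compares two probability vectors with factor 1, so it is an equality. Hence $\gamma_A$ is a coordinate of $O$. By Lemma 4(ii), $O$ computes $A$, and so $\mathcal M\subseteq\mathcal M^O$.

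Let $\xi_k$ be the measure that draws the first $n_k$ bits from $y_k$ and the remaining bits uniformly. By (12),
$$\xi_k(x)\ge2^{1-k}2^{-e}\rho_e^O(x)\qquad\text{if }k\ge2,\ \ell(x)\le n_k,\ O\in Y_e.$$
The measure $\xi=\sum_{k\ge2}2^{1-k}\xi_k$ is $O$-estimable. Given $x$, take the least $k\ge2$ with $\ell(x)\le n_k$. Either $k=2$ or $r(\ell(x))\ge r(n_{k-1})\ge4^{k-1}$. In both cases
$$\xi(x)\ge4^{1-k}2^{-e}\rho_e^O(x)\ge\frac{2^{-e-2}\rho_e^O(x)}{r(\ell(x))}.$$
Every $O$-enumerable semimeasure is some $\rho_e^O$, so this proves (i). ∎

## 7 Conclusions

For real-valued oracles, the existence of computable universal priors is a question of dimension. A family of oracles can accommodate every countable class together with a universal prior exactly when it has a strongly infinite-dimensional subspace. The same condition governs convergence with probability 1.

The constant in the definition of dominance cannot be replaced by any computable, nondecreasing, unbounded factor. The weaker form of dominance is supported by a compact family in which no oracle has a universal predictor. That family separates hereditary weak infinite-dimensionality from property C, and hence from countable dimension.

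Two questions remain. Is there a natural guarantee for prediction that corresponds exactly to the presence of a subspace without property C? And can two compact families, neither of which supports universal priors, support them when a machine may use one oracle from each?
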